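# The Computational Price of Step-wise Safety in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the $\widetilde O(\sqrt{ST})$ step-wise violation bound of Xiong, Du and Huang can be improved for given dynamics, where $S$ is the number of states and $T$ the number of steps. Their only safety assumption is that a feasible policy exists. We show that this assumption can carry a great deal of information about the costs, and that exploiting it is NP-hard. For every $\varepsilon>0$ we construct tabular MDPs with two actions and horizon three in which violation $S^{\varepsilon}\sqrt{T/S}$ is achievable for every feasible cost function, even when the transitions must be learned. Unless $\mathrm{NP}=\mathrm{RP}$, every polynomial-time learner suffers violation $S^{-\varepsilon}\sqrt{ST}$ on infinitely many of these MDPs, even when it is given the transitions. This gap is essentially the largest possible. For known dynamics and high-probability guarantees, we give a polynomial-time algorithm that matches the regret bound of any learner and, up to an additive $\widetilde O(SH)$, exceeds its violation bound by a factor of at most $\widetilde O(S)$.

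## 1 Introduction

A reinforcement learning (RL) agent that controls a physical system can do harm in a single step, and careful behavior afterwards does not undo it. Step-wise constraints model this by charging the agent for every excess over a safety threshold, with no cancellation.

Xiong, Du and Huang (2023) studied such constraints without a known safe action or policy. They assume only that some policy avoids all unsafe states. Their efficient algorithm SUCBVI has violation $\widetilde O(\sqrt{ST}+S^2AH^2)$ with $A$ actions and horizon $H$. If unsafe costs exceed the threshold by at least $\mathcal C_{\rm gap}$, the bound becomes $\widetilde O(S/\mathcal C_{\rm gap}+S^2AH^2)$. They also prove an $\Omega(\sqrt{ST})$ lower bound on a deterministic tree.

Other dynamics can be much easier, because feasibility links the costs of different states. If every policy risks visiting $x$ or $y$, then at least one of the two is safe. Many such links can imply that an entire region contains few unsafe states, before any cost has been observed. We ask whether an efficient learner can improve on $\sqrt{ST}$ whenever the dynamics allow it.

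A negative answer faces two difficulties. First, an optimum that is hard to compute may be easy to attain. In bandits with feedback graphs, the optimal regret depends on an independence number, yet efficient algorithms nearly achieve it (Alon et al., 2017). Second, a learner that cannot deduce which region is risky may find out from data. Pooling signals over a region reveals a raised average cost long before any single state can be classified.

To handle the first difficulty, we offer the learner two regions that encode two Boolean formulas, and we use its preference to search for a satisfying assignment. To handle the second, we draw costs from priors with matching moments and limit the number of visits to each state. The data then reveal almost nothing about which region is risky.

Our contributions are the following.

- We construct MDPs with $A=2$ and $H=3$ in which one learner has violation at most $S^{\varepsilon}\sqrt{T/S}$ for all feasible costs (Theorem 5.2).
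- We prove that, unless $\mathrm{NP}=\mathrm{RP}$, no efficient learner improves on SUCBVI's bound by a polynomial factor on this family (Theorem 5.3).
- We give an efficient algorithm, SME, that loses at most a factor $\widetilde O(S)$ against the best learner for any known MDP (Theorem 4.3). The optimal exponent of this loss is therefore exactly $1$ (Corollary 5.4).

## 2 Related Work

**Safe RL with step-wise constraints.** Amani et al. (2021) assume known safe actions, and Shi et al. (2023) a known safe subgraph. Wei et al. (2024) study linear MDPs with an unknown safe action at every state. Castellano et al. (2021) detect unsafe actions under almost-sure constraints. Zuo et al. (2026) keep the feasibility assumption of Xiong et al. and allow state–action costs. They obtain variance-dependent regret, violation $\widetilde O(H\sqrt{SAK}+S^2AH^2)$ in $K$ episodes, and statistical lower bounds. We know of no earlier computational lower bound on the violation in this model.

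**Computational barriers in RL.** Kane et al. (2022) prove a computational–statistical gap under linear function approximation, and Brukhim et al. (2025) prove one for a specially designed class of bandit rewards. Boone and Maillard (2025) show that the instance-dependent regret lower bound for communicating MDPs is hard to compute in general. Our result concerns the violation that learners actually incur. It holds in tabular MDPs where planning is easy and the costs are restricted only by feasibility.

**Techniques.** The graph problem we reduce from is due to Feige and Kilian (1998). Solving satisfiability with a procedure that picks one of two formulas is Selman's (1979) argument. Moment-matching priors come from the estimation of nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011). Our algorithms use the confidence test of SUCBVI, and SME also uses occupancy-measure programs (Altman, 1999).

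## 3 The Safe MDP Model

**Episodic MDP.** An *environment* $M=(\mathcal S,\mathcal A,H,P,r,s_1)$ has $S$ states, $A$ actions, horizon $H$, transitions $P_h$, rewards $r_h(s,a)\in[0,1]$ and initial state $s_1$. There are $K$ episodes, and $T=KH$. In each episode the learner plays a Markov policy, which may be randomized.

The occupancy measure of a policy is $q_h(s,a)=\Pr(s_h=s,a_h=a)$. These measures form a polytope $\mathcal Q$ defined by linear flow constraints, and each $q\in\mathcal Q$ is realized by $\pi_h(a\mid s)\propto q_h(s,a)$. Write
$$q(s)=\sum_{h,a}q_h(s,a),\qquad q(E)=\sum_{s\in E}q(s),\qquad V(q)=\sum_{h,s,a}q_h(s,a)r_h(s,a).$$

**Safety Constraint.** The cost function $c:\mathcal S\to[0,1]$ is unknown. Each visit to $s$ gives an independent signal with mean $c(s)$ and 1-sub-Gaussian noise, for example a Bernoulli signal. We fix the threshold at $1/2$. The unsafe set is $\mathcal U=\{s:c(s)>1/2\}$, and $\mathcal C_{\rm gap}=\min_{s\in\mathcal U}(c(s)-1/2)$. The violation is
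$$C(K)=\sum_{k=1}^K\sum_{h=1}^H\big(c(s_h^k)-\tfrac12\big)_+ .$$

**Learning Objective.** A set $E\subseteq\mathcal S$ is *avoidable* if $q(E)=0$ for some $q\in\mathcal Q$. In that case let $V^*(E)$ be the largest $V(q)$ among such $q$. If episode $k$ has occupancy measure $q^k$, the regret is
$$R(K)=\sum_{k=1}^K\big(V^*(\mathcal U)-V(q^k)\big).$$

A learner is *informed* if it receives $M$, but not $c$, as input. It is *efficient* if it is a randomized algorithm whose total running time is polynomial in $K$ and the length of its input.

## 4 Safe RL in a Given Environment

### 4.1 Assumptions and Problem Features

We use the feasibility assumption of Xiong et al.

**Assumption 4.1.** The unsafe set $\mathcal U$ is avoidable. We call such cost functions *feasible*.

Our benchmark fixes the environment and takes the worst case over costs.

**Definition 4.2.** Fix $K$ and $\delta$. A learner *attains* $(\rho,B)$ on $M$ if, for every feasible cost function and every signal law, it has $R(K)\le\rho$ and $C(K)\le B$ with probability at least $1-\delta$.

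One consequence of feasibility is easy to compute. For an avoidable set $E$, define the *doubtful* states by
$$D(E)=\{s\notin E:\ E\cup\{s\}\text{ is avoidable}\}.$$
Subsets of avoidable sets are avoidable, so
$$E\subseteq\mathcal U\quad\Longrightarrow\quad \mathcal U\subseteq E\cup D(E).\tag{1}$$

### 4.2 Algorithm SME

**S**afe **M**inimum **E**xposure (SME) is an informed learner with a regret budget $\rho\ge0$. It maintains a set $E$ of states flagged as unsafe, and it spreads its visits thinly over the doubtful states. Let $\mathrm{LP}(E,\theta)$ be the following linear constraints on $q\in\mathcal Q$:
$$K\big(V^*(E)-V(q)\big)\le\rho,\qquad Kq(E)\le\theta,\qquad Kq(s)\le\theta^2\ \text{ for all }s\in D(E).$$
Put $\iota=\lceil\log_2(8ST/\delta)\rceil$.

> **Algorithm 1: SME.** Set $E_1=\emptyset$. For $k=1,\dots,K$:
>
> 1. If $E_k$ is avoidable, find the least integer $\theta_k\ge1$ for which $\mathrm{LP}(E_k,\theta_k)$ has a solution $q^k$, and play its policy. Otherwise play any policy.
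> 2. Update the visit counts $N(s)$ and empirical costs $\hat c(s)$, and set
> $$E_{k+1}=E_k\cup\Big\{s:\ N(s)\ge1,\ \hat c(s)-\sqrt{2\iota/N(s)}>\tfrac12\Big\}.\tag{2}$$

An optimal policy avoiding $E$ solves $\mathrm{LP}(E,\lceil\sqrt T\rceil)$. Each episode thus requires polynomially many linear programs, and SME is efficient.

**Theorem 4.3.** *Let $\delta\le(8S)^{-2}$. Suppose that some learner, efficient or not, attains $(\rho,B)$ on $M$. Then for every feasible cost function, with probability at least $1-\delta$, SME has $R(K)\le\rho$ and*
$$C(K)\le 7|\mathcal U|\sqrt\iota\,(4B+4+2H\iota)=\widetilde O(SB+SH).$$
*On the same event, $C(K)=\widetilde O(\sqrt{ST}+SH)$.*

SME does not need to know $B$. The idea of the analysis is that the competitor cannot visit a doubtful state much more than $B^2$ times when its cost is $1/2$. Otherwise, raising that cost by about $1/B$ would go unnoticed and break the competitor's guarantee. Its average occupancy measure therefore solves the program with $\theta=O(B+H\iota)$. Each unsafe state then costs SME $\widetilde O(\theta)$. The proof is in Appendix A.1.

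## 5 Lower Bounds for Efficient Learners

SME examines doubtful states one at a time and ignores which of them can be unsafe together. We now show that the resulting factor $S$ is essentially unavoidable.

### 5.1 The Hard Environments

Let $G_0,G_1$ be graphs on $[n]$. We write $\alpha$ for the independence number and $\chi$ for the chromatic number. The environment $M(G_0,G_1)$ has horizon $3$, actions $\{0,1\}$ and zero rewards. Its $S=5n+1$ states are $s_1$, the *contexts* $x\in[n]$, the *gates* $g_{b,x}$ and the *sites* $y_{b,x}$. We call $b\in\{0,1\}$ the *side*. The transitions do not depend on $h$.

| State | Action | Next state |
|---|---|---|
| $s_1$ | either | each context with probability $(1-n^{-2})/n$, each gate with probability $1/(2n^3)$ |
| context $x$ | $b$ | $y_{b,x}$ |
| gate $g_{b,x}$ | $0$ | $y_{b,x}$ |
| gate $g_{b,x}$ | $1$ | uniform on $\{s_1\}\cup\{y_{b,x'}:x'\text{ is adjacent to }x\text{ in }G_b\}$ |
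| any site | either | $s_1$ |

Almost every episode offers a choice between two sites. The gates determine which sites can be unsafe together.

**Lemma 5.1.** *A set $E$ is avoidable if and only if it consists of sites, the sets $X_b=\{x:y_{b,x}\in E\}$ are disjoint, and each $X_b$ is independent in $G_b$.*

*Proof.* Every policy reaches $s_1$, each context and each gate with positive probability. Context $x$ has an action avoiding $E$ exactly when $x\notin X_0\cap X_1$. Gate $g_{b,x}$ has one exactly when $x\notin X_b$ or no neighbor of $x$ in $G_b$ lies in $X_b$. ∎

Fix $\varepsilon\in(0,1/2)$ and an integer $d\ge10$. Set
$$\kappa=\lceil4/\varepsilon\rceil,\qquad n=u^\kappa,\qquad K=n^d,$$
where $u$ ranges over the powers of $4$ above a sufficiently large constant $u_0(\varepsilon,d)$. Let $\mathcal F$ consist of all $M(G_0,G_1)$ with
$$\min\{\alpha(G_0),\alpha(G_1)\}\le u.$$
Regret is identically zero on $\mathcal F$, so a learner may devote itself entirely to safety.

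**Theorem 5.2.** *There is a learner, which is not told $G_0$ or $G_1$, such that for every $M\in\mathcal F$ and every feasible cost function,*
$$\Pr\Big(C(K)\le S^{\varepsilon}\sqrt{T/S}\Big)\ge1-\frac1T .$$

**Theorem 5.3.** *Assume $\mathrm{NP}\ne\mathrm{RP}$. For every efficient informed learner, there are infinitely many $M\in\mathcal F$ with a feasible cost function for which, under Bernoulli signals,*
$$\Pr\Big(C(K)\ge S^{-\varepsilon}\max\big\{\sqrt{ST},\ S/\mathcal C_{\rm gap}\big\}\Big)\ge\frac1{100}.$$

The two theorems also separate the expected violations. Since $d$ is arbitrary, no polynomial burn-in period removes the gap.

**Corollary 5.4.** *Assume $\mathrm{NP}\ne\mathrm{RP}$ and let $\gamma\in(0,1)$. No efficient informed learner satisfies Theorem 4.3 with violation bound $\widetilde O(S^{1-\gamma}B+\mathrm{poly}(S,A,H))$.*

*Proof.* Take $\varepsilon=\gamma/3$, $\rho=0$, $\delta=1/T$ and $B=S^\varepsilon\sqrt{T/S}$, as Theorem 5.2 permits. For large $d$ the proposed bound is $\widetilde O(S^{-2\varepsilon}\sqrt{ST})$, which contradicts Theorem 5.3. ∎

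### 5.2 Analysis of the Construction

We outline the arguments here and give the proofs in Appendices A.2 and A.3.

If $\alpha(G_b)\le u$, then side $b$ has at most $u$ unsafe sites, each visited $O(K/n)$ times. Preferring that side costs $\widetilde O(u\sqrt{K/n})$. The only expensive computation is finding the bit $b$.

Suppose instead that $\chi(G_b)\le u$, and that a learner often uses side $b$ when all states are safe. Then it makes $\Omega(K/u)$ visits to some independent set. We make a constant fraction of that set unsafe, with excess cost of order $\sqrt{n/K}/u$. We do this while preserving the low moments of the random costs, so the law of the whole run barely changes. The learner then pays $\Omega(\sqrt{nK}/u^2)$.

A learner with small violation must therefore prefer a graph with small independence number to one with small chromatic number. This ability suffices to solve 3SAT.

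## 6 Conclusion

We have shown that the existence of a feasible policy can reduce the achievable violation from about $\sqrt{ST}$ to about $\sqrt{T/S}$. Unless $\mathrm{NP}=\mathrm{RP}$, efficient learners cannot in general obtain any polynomial part of this improvement. SME shows that efficiency never costs more than a factor $\widetilde O(S)$, apart from an additive term. That upper bound uses known dynamics and $\delta\le(8S)^{-2}$. We leave open whether it also holds when learners are compared by expected violation.

## Appendix A: Proofs of Main Results

### A.1 Proof of Theorem 4.3

We first record what the test (2) guarantees under any choice of policies. Let $N^-(s)$ count the visits to $s$ in episodes $k$ with $s\notin E_k$.

**Lemma A.1.** *With probability at least $1-\delta/4$, we have $E_k\subseteq\mathcal U$ for all $k$, and*
$$\big(c(s)-\tfrac12\big)N^-(s)\le H+\sqrt{8\iota N^-(s)}\qquad\text{for all }s\in\mathcal U.$$

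*Proof.* Except with probability $2STe^{-\iota}\le\delta/4$, for all $s$ and $1\le N\le T$ the mean of the first $N$ signals of $s$ is within $\sqrt{2\iota/N}$ of $c(s)$. Then no safe state is flagged.

For $s\in\mathcal U$, let $N$ be its count at the start of the last episode in which it is unflagged. Then $N\le N^-(s)\le N+H$. If $N\ge1$, the fact that $s$ is unflagged gives $c(s)-1/2\le2\sqrt{2\iota/N}$. Hence $(c(s)-1/2)N\le\sqrt{8\iota N}$, and the remaining visits cost at most $H$. ∎

Put $B'=\lfloor B\rfloor+1$ and $\theta_0=4B'+2H\iota$.

**Lemma A.2.** *Under the hypotheses of Theorem 4.3, $\mathrm{LP}(E,\theta_0)$ has a solution for every avoidable $E$.*

*Proof.* Run the competitor with Bernoulli signals and the feasible cost function that equals $1$ on $E$ and $1/2$ elsewhere. Let $\mathbb P$ be the law of this run. Let $N(\cdot)$ denote total visit counts, and put $\bar q=K^{-1}\sum_kq^k\in\mathcal Q$.

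Fix $s\in D(E)$ and put $m=4B'^2$. Let $\mathbb P'$ be the law obtained by raising $c(s)$ to $1/2+1/(4B')$. This cost function is also feasible. Under it, the event $F=\{N(s)\ge m\}$ implies $C(K)\ge B'>B$. Thus $\mathbb P'(F)\le\delta$.

The event $F$ is determined by the first $m$ signals of $s$ together with randomness whose law is the same in both runs. The likelihood ratio $L=d\mathbb P/d\mathbb P'$ of those signals satisfies $\mathbb E'L^2=(1-1/m)^{-m}\le4$. By Cauchy–Schwarz, $\mathbb P(F)\le2\sqrt\delta$.

Now combine the competitor's guarantee, a union bound over $D(E)$, and Lemma B.1. The total failure probability is at most $\delta+2S\sqrt\delta+(S+1)e^{-\iota}<1$. So some outcome has $R(K)\le\rho$, $N(E)=2C(K)\le2B$, and
$$K\bar q(E)\le2N(E)+2H\iota\le\theta_0,\qquad K\bar q(s)\le2m+2H\iota\le\theta_0^2\quad\text{for all }s\in D(E).$$
Since $R(K)=K(V^*(E)-V(\bar q))$, this $\bar q$ is a solution. ∎

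Work on the event of Lemma A.1. Every $E_k$ is then avoidable, and $\theta_k\le\theta:=\min\{\theta_0,\lceil\sqrt T\rceil\}$.

**Regret.** Since $E_k\subseteq\mathcal U$, we have $V^*(\mathcal U)\le V^*(E_k)\le V(q^k)+\rho/K$. Summing over $k$ gives $R(K)\le\rho$.

**Violation.** We may assume $\mathcal U\neq\emptyset$. The program gives $\sum_kq^k(E_k)\le\theta$. By (1), it also gives $\sum_kq^k(s)\mathbf 1\{s\notin E_k\}\le\theta^2$ for each $s\in\mathcal U$.

Apply Lemma B.1, at a further failure probability of $(S+1)e^{-\iota}\le\delta/4$. Flagged states receive at most $2\theta+H\iota$ visits in total, each costing at most $1/2$. Also $N^-(s)\le2\theta^2+H\iota\le3\theta_0^2$ for each $s\in\mathcal U$. Hence
$$C(K)\le\theta+H\iota+|\mathcal U|H+\sum_{s\in\mathcal U}\sqrt{8\iota N^-(s)}\le7|\mathcal U|\sqrt\iota\,\theta_0 .$$
For the second bound, use $\theta\le\lceil\sqrt T\rceil$ and $\sum_s\sqrt{N^-(s)}\le\sqrt{ST}$ in the middle expression. ∎

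### A.2 Proof of Theorem 5.2

Take $\delta=1/T$, so that $\iota=O(\log n)$.

**Learning the graphs.** For the first $K_0=2n^4\iota$ episodes, play action $1$ everywhere. Each possible transition from a gate under this action occurs with probability at least $1/(2n^4)$ per episode. Both graphs are therefore recovered, except with probability $2n^2e^{-\iota}\le\delta/4$. An episode visits at most one site, so this phase has violation at most $K_0$. Then find by exhaustive search a side $b$ with $\alpha(G_b)\le u$.

**The remaining episodes.** Start the test (2) with fresh counts, and act as follows.

- At context $x$, go to $y_{b,x}$ if it is unflagged, and otherwise go to $y_{1-b,x}$.
- At any gate $g_{b',x}$, take action $0$ if $y_{b',x}$ is unflagged, and otherwise take action $1$.

On the event of Lemma A.1, flagged sites are unsafe. By Lemma 5.1, both fallback moves then lead only to safe states. So an unsafe site is visited only while it is unflagged. It is entered only from its own gate or, if it lies on side $b$, from its own context.

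Chernoff bounds on the visits to contexts and gates now give
$$N^-(y_{b,x})\le 2K/n,\qquad N^-(y_{1-b,x})\le K/n^3$$
for all unsafe sites, except with probability $2n\exp(-K/(6n^3))\le\delta/2$. Side $b$ has at most $u$ unsafe sites. Lemma A.1 therefore yields
$$C(K)\le K_0+u\Big(3+4\sqrt{\iota K/n}\Big)+n\Big(3+\sqrt{8\iota K/n^3}\Big)=O\big(u\sqrt{\iota K/n}\big),$$
where we used $\sqrt{K/n}\ge n^{9/2}$. Since $u\le n^{\varepsilon/4}$, this is at most $S^\varepsilon\sqrt{T/S}$ for large $u$. ∎

### A.3 Proof of Theorem 5.3

**Random costs.** Set
$$J=2\kappa,\qquad\beta=2^{1-J},\qquad m=\frac{2K}n,\qquad\Delta=\frac1{4Ju}\sqrt{\frac nK}.$$
These numbers are rational, and $4m\Delta^2J^2=1/(2u^2)$.

Let $Y\sim\mathrm{Bin}(J,1/2)$. Let $\nu_0$ be the law of $1-Y$ given that $Y$ is odd, and let $\nu_1$ be its law given that $Y$ is even. Both are supported in $[-J,1]$. The law $\nu_0$ takes no positive value. The only positive value of $\nu_1$ is $1$, which has probability $\beta$.

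Give each site $y$ the cost $1/2+\Delta\xi_y$, with the $\xi_y$ independent, and give all other states cost $0$. Under the *null law* $\mathbb P_0$, every $\xi_y$ has law $\nu_0$, so all states are safe.

Call the first $m$ signals of a site its *tape*. The *truncated run* stops just before any site would be visited for the $(m+1)$-st time. It is a function of the tapes and of independent randomness $\omega$, which drives the learner and the transitions. Let $N_y\le m$ be the number of visits to $y$ in the truncated run, and let $W_b=\sum_xN_{y_{b,x}}$.

The next lemma holds for every learner, efficient or not.

**Lemma A.3.** *Let $u$ be sufficiently large. Suppose that $\chi(G_b)\le u$ and $\mathbb P_0(W_b\ge K/3)\ge1/4$. Then some feasible cost function with $\mathcal C_{\rm gap}=\Delta$ satisfies*
$$\Pr\Big(C(K)\ge\frac{\beta\Delta K}{24u}\Big)\ge\frac1{100}.$$

*Proof.* **Step 1: a heavily visited independent set.** Split the color classes of $G_b$ into at most $2u$ independent sets of size at most $n/u$. Identify these pieces with sets of sites on side $b$. For a piece $I$, put $W(I)=\sum_{y\in I}N_y$, which is at most $2K/u$. Call $I$ *heavy* if $W(I)\ge K/(12u)$.

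The pieces that are not heavy receive at most $K/6$ visits in total. So when $W_b\ge K/3$, at least $u/12$ pieces are heavy. The expected number of heavy pieces is therefore at least $u/48$. Hence some fixed piece $I$ has
$$\mathbb P_0(I\text{ is heavy})\ge\tfrac1{96}.$$

**Step 2: changing the prior.** Let $\mathbb P_1$ draw $\xi_y$ from $\nu_1$ for $y\in I$, and from $\nu_0$ elsewhere. The unsafe set is then always contained in $I$, so the costs are feasible by Lemma 5.1.

The tapes are independent under both laws. By Lemma B.2, their joint laws differ by at most $|I|n^{-2}\le1/n$ in total variation. Thus
$$\mathbb P_1(I\text{ is heavy})\ge\tfrac1{96}-\tfrac1n .$$

**Step 3: the visits reach unsafe sites.** Put $Z_y=\mathbf 1\{\xi_y=1\}$, so that $C(K)\ge\Delta\sum_{y\in I}N_yZ_y$.

Condition on all tapes and on $\omega$. The counts $N_y$ are then fixed, and the $Z_y$ remain independent. For $y\in I$, Bayes' rule gives $Z_y$ the conditional mean $p_y=\beta f_1/\bar f_1$, evaluated at the tape of $y$, in the notation of Lemma B.2. By that lemma,
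$$\mathbb E_1|p_y-\beta|=\beta\|f_1-\bar f_1\|_1\le2/u.$$
The conditional variance of $\sum_{y\in I}N_yZ_y$ is at most $m^2|I|$. Since $n\ge u^3$,
$$\mathbb E_1\Big|\sum_{y\in I}N_yZ_y-\beta W(I)\Big|\le m\sqrt{|I|}+\frac{2m|I|}u\le\frac{2K}u\Big(\sqrt{\frac un}+\frac2u\Big)\le\frac{6K}{u^2}.$$
By Markov's inequality, this deviation exceeds $\beta K/(24u)$ with probability at most $144/(\beta u)$. For large $u$ it follows that
$$\mathbb P_1\Big(C(K)\ge\frac{\beta\Delta K}{24u}\Big)\ge\frac1{96}-\frac1n-\frac{144}{\beta u}\ge\frac1{100}.$$
Some cost function in the support of the prior attains this probability. It has an unsafe state, and all its unsafe states have excess cost $\Delta$. ∎

The violation in Lemma A.3 equals $\frac{\beta}{96J}u^{-2}\sqrt{nK}$. Both $\sqrt{ST}$ and $S/\Delta$ are $O(u\sqrt{nK})$, and $u^3\le n^{3\varepsilon/4}$. So for large $u$, the conclusion of the lemma implies the inequality in Theorem 5.3.

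**From a learner to a selector.** Suppose that an efficient informed learner satisfies that inequality, for some feasible cost function, on only finitely many members of $\mathcal F$. We show that $\mathrm{NP}=\mathrm{RP}$.

Given $G_0$ and $G_1$, simulate the truncated run on $M(G_0,G_1)$ under $\mathbb P_0$. Output the side $b$ with smaller $W_b$, breaking ties arbitrarily. This *selector* runs in time polynomial in $n$, because $K=n^d$ and rational probabilities can be sampled with exponentially small error.

Assume that $n$ is large and that
$$\chi(G_b)\le u,\qquad\alpha(G_{1-b})\le u.\tag{3}$$
Then $M(G_0,G_1)\in\mathcal F$, and Lemma A.3 forces $\mathbb P_0(W_b<K/3)>3/4$.

The states at step 2 are i.i.d. across episodes, whatever the learner does. A site can be entered only from its own context or from a gate, and these states have total probability at most $1/n+1/n^2$. By Chernoff bounds, with probability $1-o(1)$ no truncation occurs and at least $2K/3$ episodes pass through contexts. In that case $W_0+W_1\ge2K/3$. Under (3), the selector thus outputs $b$ with probability at least $3/4-o(1)$.

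**From a selector to 3SAT.** Let $\varphi$ be a 3-CNF formula of length $\ell$. Choose $n=u^\kappa$ polynomial in $\ell$, and large enough for the argument above and for Lemma B.4. We fix the variables one at a time.

Let $\varphi_0$ and $\varphi_1$ be the two restrictions of the current formula. Apply Lemma B.4 to them to obtain $G_0$ and $G_1$, and run the selector. If exactly one restriction $\varphi_b$ is satisfiable, then (3) holds with probability at least $0.98$. The output is then $b$ with probability at least $0.98(3/4-o(1))\ge2/3$. If both restrictions are satisfiable, either output preserves satisfiability.

Repeat this $O(\ell)$ times independently, and set the variable by majority. Accept only if the final assignment satisfies $\varphi$. An unsatisfiable formula is never accepted. By a union bound over the variables, a satisfiable one is accepted with probability at least $1/2$. Hence $\mathrm{3SAT}\in\mathrm{RP}$. ∎

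## Appendix B: Technical Lemmas

**Lemma B.1.** *Let $X_1,\dots,X_K\in[0,H]$ be adapted to a filtration, with conditional means $\mu_k$. Each of the following holds with probability at least $1-e^{-\iota}$:*
$$\sum_kX_k\le2\sum_k\mu_k+H\iota,\qquad\sum_k\mu_k\le2\sum_kX_k+2H\iota .$$

*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. So $\exp(\sum_k(X_k-2\mu_k)/H)$ and $\exp(\sum_k(\mu_k/2-X_k)/H)$ have expectation at most $1$. Apply Markov's inequality. ∎

**Lemma B.2.** *Use the parameters of Appendix A.3. Let $f_\xi$ be the density of $\mathrm{Ber}(1/2+\Delta\xi)^{\otimes m}$ with respect to the uniform law on $\{0,1\}^m$, and let $\bar f_i=\int f_\xi\,d\nu_i(\xi)$. With norms taken under the uniform law,*
$$\|\bar f_1-\bar f_0\|_1\le n^{-2},\qquad\|f_1-\bar f_1\|_1\le2/u.$$

*Proof.* Every polynomial $p$ of degree less than $J$ satisfies $\sum_{i=0}^J(-1)^i\binom Jip(i)=0$. Hence $\nu_0$ and $\nu_1$ have equal moments of all orders below $J$.

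A direct computation gives $\langle f_\xi,f_{\xi'}\rangle=(1+4\Delta^2\xi\xi')^m$. Expanding this, and using $|\xi|\le J$ and $4m\Delta^2J^2=1/(2u^2)$, we get
$$\|\bar f_1-\bar f_0\|_2^2=\sum_{j\ge J}\binom mj(4\Delta^2)^j\Big(\int\xi^jd\nu_1-\int\xi^jd\nu_0\Big)^2\le4\sum_{j\ge J}(2u^2)^{-j}\le u^{-2J}=n^{-4}.$$
Similarly, $\|f_\xi-1\|_2^2\le e^{1/(2u^2)}-1\le u^{-2}$ whenever $|\xi|\le J$. Both claims follow from $\|\cdot\|_1\le\|\cdot\|_2$ and the triangle inequality. ∎

We use the following published theorem. Zuckerman (2007) derandomized its reduction, but the randomized form is enough here.

**Theorem B.3** (Feige and Kilian, 1998). *For every $\eta>0$, there is a randomized polynomial-time map from 3-CNF formulas $\varphi$ to graphs $G$ on $v\ge2$ vertices with the following property. With probability at least $0.99$, $\chi(G)\le v^\eta$ if $\varphi$ is satisfiable, and $\alpha(G)\le v^\eta$ if it is not.*

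**Lemma B.4.** *For every $\kappa$ there is a polynomial $p$ with the following property. Given a 3-CNF formula $\varphi$ of length at most $\ell$ and $n=u^\kappa\ge p(\ell)$, one can sample a graph $G'$ on $[n]$ in time polynomial in $n$. With probability at least $0.99$, $\chi(G')\le u$ if $\varphi$ is satisfiable, and $\alpha(G')\le u$ if it is not.*

*Proof.* Apply Theorem B.3 with $\eta=1/(2\kappa)$, and let $p(\ell)$ bound both $\ell$ and $v$. Choose the least $t$ with $v^t\ge n$, so that $v^t\le n^2$. Form the graph on $t$-tuples of vertices of $G$ in which two tuples are adjacent when they are adjacent in some coordinate.

Coloring each coordinate separately shows that this graph has chromatic number at most $\chi(G)^t$. Every coordinate projection of an independent set is independent, so its independence number is at most $\alpha(G)^t$. Let $G'$ be the subgraph induced by any $n$ tuples. Neither parameter increases, and $v^{\eta t}\le n^{2\eta}=u$. ∎
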